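# On the Inevitability of Spectral Flattening in Quantized Embeddings

Claude

*Autonomous unpublished manuscript*

## Abstract

Huang et al. argue that quantization flattens the power-law spectrum of language-model embeddings, and they ask for quantizers that preserve the spectral tail. Their analysis treats rounding errors as independent noise, but an algorithm that sees the whole matrix may correlate its errors freely. We determine when this freedom helps for Gaussian embeddings with a Zipfian covariance of exponent $\alpha$. Consider a $d\times N$ embedding matrix with $N\ge d^2$, a fixed step $s$, and $1<\alpha<2$. With high probability, each of the $2^{dN}$ ways of rounding its entries up or down has $d^{1-\varepsilon}$ singular values of size at least $s\sqrt N\,d^{-o(1)}$, the level of white noise. For $\alpha>2$, some rounding has rank $d^{o(1)}$. Both facts follow from a sharp threshold at $s\asymp(\log d)^{1-\alpha/2}$. For $\alpha<2$ the floor persists in non-uniform and block-scaled formats, including MXFP4 and NVFP4. In the same range, no finite-alphabet code satisfying a weak locality condition retains a power law with exponent above one.

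## 1 Introduction

Four-bit formats reduce the cost of training large language models, but they also change the geometry of the matrices they store. Huang et al. [1] relate the Zipf law of language to singular values that decay like $i^{-\alpha/2}$. They observe that quantization lifts the tail of this spectrum to a noise floor. They suggest that the effect is unavoidable for uniform quantization, and propose designing other quantizers to preserve the tail.

Existing theory does not decide whether this is possible. The analysis in [1] assumes independent, centered errors, and its Weyl-type estimates bound the movement of singular values only from above. Lower bounds are known for stochastic rounding, whose errors are independent by construction [4, 5]. Adaptive methods instead choose all rounding directions together [2, 3]. Such a method might place its error in a few directions and leave the tail untouched.

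Counting parameters does not exclude this. At a fixed step, a Zipfian embedding matrix is entrywise close to a matrix of polylogarithmic rank. It therefore has far fewer relevant random parameters than the matrices of rank $d^{1-\varepsilon}$ that must be ruled out. We use an algebraic certificate that applies to all roundings at once.

**Contribution 1:** We prove a noise floor for *every* up-or-down rounding, with no assumption on the errors or on computation (Theorem 3.4). The data need only be conditionally Gaussian, with no small set of coordinates nearly dependent. For Zipfian embeddings the critical step is
$$s_*=(\log d)^{1-\alpha/2}.$$
Below it the floor is unavoidable. Above it some rounding collapses to rank $d^{o(1)}$ (Theorem 3.6).

**Contribution 2:** For $1<\alpha<2$, we show that changing the format does not restore the tail. The floor holds for non-uniform and block-scaled formats (Theorem 4.2). Even when the alphabet and the encoder are both adapted to the data, a weak locality condition rules out every eigenvalue decay $i^{-\beta}$ with $\beta>1$ (Theorem 4.4).

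Section 2 gives the model and tools. Section 3 treats uniform grids, Section 4 treats general formats, and Section 5 discusses limitations. Earlier work and all proofs are in the appendices.

## 2 Preliminaries and Theoretical Foundations

### 2.1 Notation

Throughout, $N\ge d$, and "w.h.p." means with probability tending to one as $d\to\infty$. We write $\circ$ for the entrywise product and $\|\cdot\|_2$ for the spectral norm. Scalar functions act on matrices entrywise. For $d\times N$ matrices, put
$$\langle A,B\rangle=\frac1{dN}\sum_{i,j}A_{ij}B_{ij},\qquad \|A\|_{\rm rms}=\langle A,A\rangle^{1/2}.$$
The *tail energy* beyond rank $n$ is
$$T_n(A)=\frac1{dN}\sum_{i>n}\sigma_i(A)^2=\min_{\operatorname{rank}B\le n}\|A-B\|_{\rm rms}^2 .$$
The two expressions give, respectively,
$$\sigma_n(A)^2\ge N\,T_n(A),\qquad \sqrt{T_{2n}(A+B)}\le\sqrt{T_n(A)}+\sqrt{T_n(B)}.\tag{1}$$

Fix $\varepsilon\in(0,1/2)$. Let $k$ be the least even integer with $k\ge4/\varepsilon$, and set
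$$\theta=d^{-\varepsilon/8},\qquad r=\begin{cases}\lfloor d^{1-\varepsilon}\rfloor,&N\ge d^2,\\ \lfloor d^{1/2-\varepsilon}\rfloor,&d\le N<d^2.\end{cases}$$
The first case describes activations collected over many tokens. The second includes square matrices.

**Definition 2.1 (Faithful rounding).** A matrix $\tilde X$ is a *faithful rounding* of $X$ with step $s$ if $\tilde X_{ij}\in\{s\lfloor X_{ij}/s\rfloor,\ s\lfloor X_{ij}/s\rfloor+s\}$ for all $i,j$.

This includes rounding to nearest, every outcome of stochastic rounding, and every adaptive up-or-down scheme.

### 2.2 Statistical Structure of the Embeddings

**Definition 2.2 (Spread).** A random vector in $\mathbb R^d$ is *$(m,\delta)$-spread* if its law is a mixture of Gaussians such that, in each component, every $m\times m$ principal submatrix of the covariance is $\succeq\delta^2I$. The means are arbitrary.

The full covariance may be singular. Our main example has the covariance studied in [1].

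**Assumption 2.3 (Zipfian embeddings).** Let $\alpha>1$, and let $p_l\propto l^{-\alpha}$, $l\ge1$, sum to one. Let $u_1,u_2,\dots$ be uniform on $\{\pm1\}^d$ and let $z_{lj}$ be standard normal, all independent. The columns of $X$ are
$$x_j=\sum_{l\ge1}\sqrt{p_l}\,z_{lj}\,u_l,\qquad 1\le j\le N .$$

The vectors $u_l/\sqrt d$ are quasi-orthogonal unit embeddings. Given them, the columns are i.i.d. Gaussian with covariance $\sum_lp_lu_lu_l^T$, and each entry is standard normal.

Each column here mixes many features, whereas a column in [1] is a single token vector. Some such variation is necessary for a floor. Rounding to nearest maps equal columns to equal columns, so in the single-token model the tail energy is still controlled by the total frequency of rare tokens.

**Lemma 2.4.** Under Assumption 2.3, for each fixed $m$ there is $c>0$ such that, w.h.p. over $(u_l)$, the columns are $(m,\delta)$-spread with $\delta=c(\log d)^{(1-\alpha)/2}$.

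### 2.3 Tools from Matrix Concentration

**Theorem 2.5 (Matrix Chernoff [6]).** Let $Y$ be a sum of independent positive semidefinite $d\times d$ matrices, each of norm at most $R$. If $\|\mathbb EY\|_2\le\mu\le u$, then $\mathbb P(\|Y\|_2\ge u)\le d\,(e\mu/u)^{u/R}$.

**Theorem 2.6 (Noncommutative Khintchine; see [7]).** Let $A_i$ be symmetric matrices and $\zeta_i$ independent uniform signs. For even $k$,
$$\mathbb E\operatorname{tr}\Big(\sum_i\zeta_iA_i\Big)^k\le k^{k/2}\operatorname{tr}\Big(\sum_iA_i^2\Big)^{k/2}.$$

## 3 Every Faithful Rounding Has a Noise Floor

The argument has three steps. First, a product of two nearly low-rank matrices cannot correlate with a rapidly oscillating function of $X$. Second, every faithful rounding error satisfies a quadratic identity that forces such a correlation. Third, we specialize to power-law data. The proofs are in Appendix B.

### 3.1 Low-Rank Matrices and Fast Oscillations

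**Definition 3.1.** A random vector $h\in[-1,1]^d$ is *$k$-balanced* if $|\mathbb E\,h_{i_1}\cdots h_{i_m}|\le d^{-k}$ whenever $m\le k$ and some index occurs exactly once.

**Lemma 3.2.** Let $W\in\mathbb R^{d\times N}$ have i.i.d. $k$-balanced columns, and let $d\ge d_0(\varepsilon)$.

(a) With probability at least $1-d^{-19}$, we have $\|W\|_2^2\le20N\log d$.

(b) With probability at least $1-N^{-3}$, the bound
$$|\langle W,F\circ F'\rangle|\le5\theta+\|F-PF\|_{\rm rms}+\|F'-PF'\|_{\rm rms}$$
holds for all $F,F'\in[-1,1]^{d\times N}$ and all orthogonal projections $P$ of rank at most $3r$.

In (b), the matrices $F$, $F'$ and $P$ may be chosen after seeing $W$.

### 3.2 The Noise Floor

Measure in units of $s$. Let $y\in[-\frac12,\frac12)$ be the offset of an entry from the midpoint of its cell, and let $f$ be its rounding error. Whichever direction is chosen, $(f+y)^2=\frac14$.

**Lemma 3.3 (Periodic certificate).** For each integer $D\ge0$ there are real functions $w_0,w_1,w_2$ on $[-\frac12,\frac12)$, bounded by $e^{18D+9}$, whose Fourier coefficients vanish at all frequencies $|\ell|\le D$, such that
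$$w_0(y)f^2+w_1(y)f+w_2(y)=-2\qquad\text{whenever }(f+y)^2=\tfrac14 .$$

**Theorem 3.4 (Universal noise floor).** There are $c,C,d_0>0$, depending only on $\varepsilon$, with the following property. Let $d\ge d_0$, let $X$ have i.i.d. $(k,\delta)$-spread columns, and suppose that
$$\kappa:=\frac{s}{\delta\sqrt{\log d}}\le c .$$
Then, with probability at least $1-N^{-2}$, every faithful rounding $\tilde X$ of $X$ with step $s$ satisfies
$$T_{2r}(\tilde X-X)\ge c\,s^2\,d^{-C\kappa}.$$

The total error energy is at most $s^2$. The bound is therefore tight up to $d^{o(1)}$ when $\kappa\to0$, and up to a constant when $s\le\delta/\sqrt{\log d}$. Equivalently, it bounds what can be gained by optimizing the rounding jointly with a full-precision correction of rank $2r$.

Faithful rounding allows errors of one step. The theorem is false if errors of one and a half steps are allowed, as the next result shows for $\varepsilon<1/4$ and $N\ge d^2$.

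**Proposition 3.5.** For all large $d$ there is a $(k,(3k)^{-k/2})$-spread Gaussian law with the following property. For every $s$, a matrix $X$ with columns from this law admits $\tilde X\in s\mathbb Z^{d\times N}$ such that $\max_{i,j}|\tilde X_{ij}-X_{ij}|\le3s/2$ and $\operatorname{rank}(\tilde X-X)\le3\lceil d^{3/4}\rceil$.

### 3.3 Phase Transition under Power-Law Decay

**Theorem 3.6.** Let Assumption 2.3 hold, let $s=s(d)$, and put $s_*=(\log d)^{1-\alpha/2}$.

**(a) Flattening regime.** Suppose that $s/s_*\to0$ and that $s\ge d^{\eta}r^{(1-\alpha)/2}$ for a fixed $\eta>0$. Then w.h.p. every faithful rounding satisfies
$$T_r(\tilde X)\ge c\,s^2e^{-Cs(\log d)^{\alpha/2}},\qquad \sigma_r(\tilde X)\ge s\sqrt N\,d^{-o(1)},\qquad T_r(\tilde X)\ge d^{\eta}\,T_r(X),$$
where $c,C>0$ depend only on $\alpha$ and $\varepsilon$.

**(b) Collapse regime.** Suppose that $s/s_*\to\infty$ and $N\le d^{O(1)}$. Then w.h.p. some faithful rounding has only $d^{o(1)}$ distinct rows, and hence rank $d^{o(1)}$.

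The lower restriction on $s$ in (a) says that the floor lies above the original tail. At a fixed step, the theorem says that flattening is unavoidable for $\alpha<2$ and avoidable for $\alpha>2$.

**Remark 3.7 (Data-dependent step).** The quantizer in [1] uses $s=\max_{i,j}|X_{ij}|/L$. This step is determined by one column. For $d^2<N\le d^{O(1)}$, condition on each column in turn, apply Theorem 3.4 to the others, and take a union bound. Since $s\asymp\sqrt{\log d}/L$ w.h.p., the proof of Theorem 3.6 then places the transition at $L\asymp(\log d)^{(\alpha-1)/2}$. In particular, taking $\varepsilon$ small, every faithful rounding inflates some singular value by a power of $d$ whenever
$$(\log d)^{(\alpha-1)/2}\ll L\le d^{(\alpha-1)/2-\eta}.$$

## 4 Changing the Format Does Not Restore the Tail

General formats have no periodic structure, so we replace Lemma 3.3 by a certificate that uses a single interval. The proofs are in Appendix C.

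### 4.1 Non-uniform and Block-Scaled Formats

**Definition 4.1.** Fix a block size $B$ dividing $d$ and a bound $M$. A *format* assigns a finite set of levels $G(y)\subset[-M,M]$ to each block $y\in\mathbb R^B$. A *faithful rounding* splits each column into blocks and moves each entry to an adjacent level of its block, clipping if the entry is out of range.

The format is *regular* if there are $a_1<a_2<a_3<a_4$ and a nonempty open box $O\subset\mathbb R^{B-1}$ such that $a_1,a_2,a_3$ are consecutive levels of $G(y)$ for all $y\in(a_1,a_4)\times O$.

Every fixed scalar grid with at least three levels is regular, with $B=1$. So are MXFP4 and NVFP4 with a fixed tensor scale. For tensor scale one, take $O=(5.9,6)\times(-1,1)^{B-2}$ and $(a_1,\dots,a_4)=(0,\frac12,1,\frac32)$. The block scale equals one on this set.

**Theorem 4.2.** Let Assumption 2.3 hold with $1<\alpha<2$, and fix a regular format. There is $C$ such that w.h.p. every faithful rounding satisfies
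$$T_r(\tilde X)\ge e^{-C(\log d)^{\alpha/2}},\qquad\text{and hence}\qquad\sigma_r(\tilde X)\ge\sqrt N\,d^{-o(1)}.$$

### 4.2 Arbitrary Finite-Alphabet Codes

Error feedback and scale search need not be faithful. The following class requires only that one common symbol is never used on one interval of inputs.

**Definition 4.3.** Fix an integer $m$, a number $\rho>0$ and a bounded open interval $I$. A matrix $\tilde X$ is a *local code* of $X$ if:

1. its entries take at most $m$ values, which lie in $[-\log d,\log d]$ and are at least $1/\log d$ apart;
2. one of these values is taken by at least a fraction $\rho$ of the entries, but by no entry with $X_{ij}\in I$.

Both the alphabet and the encoding may depend on $X$. Condition 2 holds, for example, if a constant fraction of the outputs are negative and no positive entry becomes negative.

**Theorem 4.4.** Let Assumption 2.3 hold with $1<\alpha<2$. For every $\eta\in(0,1)$ there is $\gamma>0$ such that w.h.p. every local code satisfies
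$$T_n(\tilde X)\ge n^{-\eta}\qquad\text{for some }n\ge d^{\gamma}.$$
In particular, for any fixed $\beta>1$ and $C$, w.h.p. no local code satisfies $\sigma_i(\tilde X)^2\le C\,dN\,i^{-\beta}$ for all $i$.

Neither theorem extends to $\alpha>2$. Take the rounding in Theorem 3.6(b) with $s=1$ and clip it to $\{-1,0,1\}$. The result is faithful and local, and it still has $d^{o(1)}$ distinct rows.

## 5 Conclusion and Future Work

For Zipfian Gaussian embeddings with $\alpha<2$, the noise floor described in [1] does not depend on independence of the errors. It survives every choice of rounding directions, non-uniform levels and block scaling. A quantizer that preserves the tail must leave these hypotheses, for example by using a basis in which a few coordinates are nearly dependent, or by giving up locality.

The results are asymptotic, and the constants are too weak for numerical predictions at current widths. We report no experiments and make no claim about training dynamics. Three questions remain open:

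- the exact behaviour when $s\asymp s_*$, which includes $\alpha=2$ at a fixed step;
- whether the floor reaches rank $d^{1-\varepsilon}$ for square matrices, where we obtain $d^{1/2-\varepsilon}$;
- whether Zipfian embeddings have the full floor when errors of several steps are allowed. By Proposition 3.5, a proof would need more than the spread property.

## Appendix A: More Related Works

### A.1 Spectra of Rounded Matrices

The closest results are those of Dexter et al. [4] and Ma, Yu and Drineas [5], who bound small singular values from below after independent stochastic rounding. Their input is deterministic and their rounding is random. Here the input is random and the rounding is adversarial. Their bounds can reach the smallest singular value, which ours do not.

Paquette, Xiao and Zhu [8] prove that entrywise polynomials preserve a power-law exponent, and they report numerical evidence of a floor for the Heaviside function. That work concerns a fixed entrywise map.

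Zhang and Saab [9] and Saab, Zhang and Zhang [10] give algorithm-independent lower bounds for quantization with a low-rank correction. Their bounds concern the worst target in a ball, while ours concern typical targets that are themselves nearly low-rank.

### A.2 Sources of the Techniques

Fourier analysis of rounding error is classical [11]. Bounding approximate rank with a test matrix that is orthogonal to low frequencies follows Razborov [12] and Sherstov [13]. Controlling the rank of entrywise polynomials is standard; see Alon [14].

The moment estimate in Lemma 3.2 is an approximate variant of Pisier's inequality for $p$-orthogonal sums [15], and we give a direct proof of the case we need. Lemma C.1 is a quantitative relative of Beurling's gap theorem [16]. Proposition 3.5 uses the sparse-expander construction behind Siegel's hash functions [17].

## Appendix B: Proofs for the Noise Floor

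**Proof of Lemma 2.4.** Let $K=\lceil24m^2\log d\rceil$ and $y_i=(u_1(i),\dots,u_K(i))$. For $i\ne i'$, Hoeffding's inequality gives
$$\mathbb P\big(|y_i^Ty_{i'}|>K/(2m)\big)\le2e^{-K/(8m^2)}\le2d^{-3}.$$
So w.h.p. no pair exceeds this bound. By Gershgorin's theorem, any $m$ of the $y_i$ then have Gram matrix $\succeq(K/2)I$. The covariance of the corresponding coordinates dominates $p_K$ times that Gram matrix. Finally, $p_KK/2\asymp(\log d)^{1-\alpha}$. ∎

**Proof of Lemma 3.2.** Denote the columns of $W$ by $W_j$.

(a) The matrix $\mathbb EW_jW_j^T$ has diagonal entries at most $1$ and other entries at most $d^{-2}$ in absolute value. Its norm is therefore at most $2$. Apply Theorem 2.5 with $R=d$, $\mu=2N$ and $u=20N\log d$. Since $e\mu/u\le1/e$ and $u/R\ge20\log d$, the failure probability is at most $d^{-19}$.

(b) Put $n=3r$ and $\lambda=n/(\theta d)\le3d^{-7\varepsilon/8}$. Let $\mathcal V$ be the set of $V\in\mathbb R^{d\times n}$ with $\|V\|_2\le1$ whose rows $v_i$ satisfy $|v_i|^2\le\lambda$. For $h\in[-1,1]^d$ define
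$$\Phi_V(h)=\|V^T\operatorname{diag}(h)V\|_2\in[0,1].$$

*Step 1: reduction.* We claim that it suffices to prove
$$\sup_{V\in\mathcal V}\frac1N\sum_j\Phi_V(W_j)\le4\theta.\tag{2}$$
Write $P=UU^T$ with $U\in\mathbb R^{d\times n}$ and $\|U\|_2\le1$. Since $\|U\|_F^2\le n$, at most $\theta d$ rows of $U$ have squared norm above $\lambda$. These row indices contribute at most $\theta$ to $|\langle W,F\circ F'\rangle|$. Let $S$ be the set of remaining indices, and obtain $V\in\mathcal V$ by zeroing the rows of $U$ outside $S$.

On $S$, use
$$F\circ F'=PF\circ PF'+(F-PF)\circ F'+PF\circ(F'-PF').$$
By Cauchy–Schwarz and $\|PF\|_{\rm rms}\le1$, the last two terms contribute at most $\|F-PF\|_{\rm rms}+\|F'-PF'\|_{\rm rms}$. For the first term, column $j$ gives
$$\Big|\sum_{i\in S}W_{ij}(PF)_{ij}(PF')_{ij}\Big|=\big|(U^TF_j)^T\,V^T\operatorname{diag}(W_j)V\,(U^TF_j')\big|\le d\,\Phi_V(W_j).$$
This proves the claim.

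*Step 2: the case $N<d^2$.* Let $\Gamma=VV^T$. Then
$$\Phi_V(h)^2\le\|V^T\operatorname{diag}(h)V\|_F^2=h^T(\Gamma\circ\Gamma)h.$$
The matrix $\Gamma\circ\Gamma$ is positive semidefinite, with trace $\sum_i|v_i|^4\le\lambda n$. On the event in (a), for every $V\in\mathcal V$,
$$\frac1N\sum_j\Phi_V(W_j)^2\le\frac{\lambda n\|W\|_2^2}{N}\le180\,d^{-15\varepsilon/8}\log d\le\theta^2 .$$
This gives (2), and $d^{-19}\le N^{-3}$.

*Step 3: a moment bound.* Fix $V\in\mathcal V$, put $A_i=v_iv_i^T$, and let $h$ be $k$-balanced. Since $k$ is even,
$$\Phi_V(h)^k\le\operatorname{tr}\Big(\sum_ih_iA_i\Big)^k=\sum_{i_1,\dots,i_k}h_{i_1}\cdots h_{i_k}\operatorname{tr}(A_{i_1}\cdots A_{i_k}).$$
Each trace is at most $\lambda^k$ in absolute value. Hence the tuples in which some index occurs exactly once contribute at most $d^kd^{-k}\lambda^k=\lambda^k$ in expectation.

To sum the other tuples, let $\omega=2e^{\mathrm i\phi}$, where $\phi\in[0,2\pi)$ has the nonnegative density
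$$\frac1{2\pi}\Big(1+2\sum_{m\ge2}2^{-m}\cos m\phi\Big).$$
Then $\mathbb E\omega=0$, and $\mathbb E\omega^m=1$ for all $m\ge2$. Take independent copies $\omega_i$. For each fixed $h$, the sum over the remaining tuples equals $\mathbb E_\omega\operatorname{tr}Z^k$, where $Z=\sum_i\omega_ih_iA_i$.

By Hölder's inequality, $|\operatorname{tr}Z^k|\le\|Z\|_{S_k}^k$, where $S_k$ is the Schatten norm. The variables $\operatorname{Re}\omega_i$ are independent, centered and bounded by $2$. They can therefore be realized as conditional expectations of $2\zeta_i$, for independent uniform signs $\zeta_i$. The same holds for $\operatorname{Im}\omega_i$. Moreover, $\sum_ih_i^2A_i^2\preceq\lambda V^TV\preceq\lambda I_n$. The triangle inequality, Jensen's inequality and Theorem 2.6 now give
$$\big(\mathbb E_\omega\|Z\|_{S_k}^k\big)^{1/k}\le4\Big(\mathbb E_\zeta\Big\|\sum_i\zeta_ih_iA_i\Big\|_{S_k}^k\Big)^{1/k}\le4\sqrt{k\lambda}\,n^{1/k}.$$
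Since $1/k\le\varepsilon/4$, we conclude that
$$\mathbb E\,\Phi_V(h)\le\lambda+4\sqrt{k\lambda}\,n^{1/k}=O(d^{-3\varepsilon/16})\le\theta .$$

*Step 4: the case $N\ge d^2$.* By the volume bound, $\mathcal V$ contains a $\theta$-net in spectral norm of size at most $(3/\theta)^{dn}$. At each net point, Step 3 and Hoeffding's inequality show that the average in (2) exceeds $2\theta$ with probability at most $e^{-2N\theta^2}$. We have
$$dn\log(3/\theta)=O(d^{2-\varepsilon}\log d)\le N\theta^2,$$
so the union bound gives failure probability at most $e^{-N\theta^2}\le N^{-3}$. Finally, $|\Phi_V-\Phi_{V'}|\le2\|V-V'\|_2$, which yields (2). ∎

**Proof of Lemma 3.3.** Let $n=6D+3$, and let $\psi$ be the convolution of $n$ uniform probability densities on $[-\frac1{2n},\frac1{2n}]$. It is supported in $[-\frac12,\frac12]$. Each factor is bounded by $n$, and its derivative is a measure of total variation $2n$. Thus, for $j\le n-1$, the distributional derivative $\psi^{(j)}$ is a function bounded by $n(2n)^j$.

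Consider the operator
$$\mathcal L=\partial^2\prod_{\ell=1}^D\Big(1+\frac{\partial^2}{(2\pi\ell)^2}\Big)^3,$$
which has order $n-1$, and put $w=\mathcal L\psi$. By Euler's product for $\sinh$,
$$|w|\le4n^3\prod_{\ell\ge1}\Big(1+\frac{n^2}{\pi^2\ell^2}\Big)^3=4\sinh^3n\le\tfrac12e^{18D+9}.$$

For $j\in\{0,1,2\}$ and $|\ell|\le D$, the operator $\mathcal L$ annihilates $y^je^{2\pi\mathrm i\ell y}$, with the single exception $\mathcal Ly^2=2$. It contains only even derivatives, so integration by parts gives
$$\int w(y)\,y^je^{2\pi\mathrm i\ell y}\,dy=\begin{cases}2,&(j,\ell)=(2,0),\\0,&\text{otherwise.}\end{cases}$$
Set $w_0=w$, $w_1=2yw$ and $w_2=(y^2-\frac14)w-2$. These functions have the required bounds and vanishing coefficients, and
$$w_0f^2+w_1f+w_2=w\cdot\big((f+y)^2-\tfrac14\big)-2 .\qquad∎$$

**Proof of Theorem 3.4.** Let
$$D=\big\lfloor(s/\delta)\sqrt{k\log d}\big\rfloor=\lfloor\kappa\sqrt k\log d\rfloor,\qquad\Lambda=e^{18D+9}\le e^9d^{18\sqrt k\,\kappa}.$$
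Take $c\le\varepsilon/(288\sqrt k)$. Then $D\le\log d$ and $\Lambda\le e^9d^{\varepsilon/16}$, so $15\theta\Lambda\le1$ for large $d$. Define $Y=X/s-\lfloor X/s\rfloor-\frac12$ and $W^{(a)}=w_a(Y)/\Lambda$ for $a=0,1,2$.

We check that the columns of $W^{(a)}$ are $k$-balanced. Suppose that index $i$ occurs exactly once in a product of at most $k$ entries. Condition on the mixture component and on the other coordinates in the product. The $i$-th coordinate is then Gaussian with variance at least $\delta^2$. By Parseval's identity for its periodized density, the conditional mean of the $i$-th factor is at most
$$2\sum_{\ell>D}e^{-2\pi^2\ell^2\delta^2/s^2}\le2\sum_{\ell>D}d^{-19k\ell^2/(D+1)^2}\le4(D+1)d^{-19k}\le d^{-k}$$
in absolute value. The other factors are bounded by one, so the columns are $k$-balanced.

With probability at least $1-3N^{-3}\ge1-N^{-2}$, Lemma 3.2(b) holds for all three matrices. This event depends only on $X$. On it, take any faithful rounding, and put $F=(\tilde X-X)/s$ and $\tau=\sqrt{T_{2r}(F)}$.

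Let $J$ be the all-ones matrix. Let $P$ project onto the span of the all-ones vector and the top $2r$ left singular vectors of $F$. Then $PJ=J$ and $\|F-PF\|_{\rm rms}\le\tau$. Averaging the identity of Lemma 3.3 over all entries gives
$$2=\Lambda\,\big|\langle W^{(0)},F\circ F\rangle+\langle W^{(1)},F\circ J\rangle+\langle W^{(2)},J\circ J\rangle\big|\le\Lambda(15\theta+3\tau).$$
Hence $\tau\ge1/(3\Lambda)$, and
$$T_{2r}(\tilde X-X)\ge\tfrac19e^{-18}s^2d^{-36\sqrt k\,\kappa}.\qquad∎$$

**Proof of Proposition 3.5.** Let $n=\lceil d^{3/4}\rceil$. Build $H\in\{0,1\}^{d\times3n}$ by giving each row a single $1$, independently and uniformly, in each of three groups of $n$ columns.

Call a nonempty set of $j$ rows *tangled* if no column contains exactly one $1$ from those rows. A tangled set occupies at most $j/2$ columns in each group, which has probability $O(n^{-3j/2})$. The expected number of tangled sets with $j\le k$ is therefore $O(\sum_{j\le k}d^{-j/8})=o(1)$. Fix $H$ with no such set.

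A minimal linearly dependent set of rows is tangled, so any $k$ rows are independent. Their Gram matrix has integer entries, determinant at least $1$ and norm at most $3k$. Its least eigenvalue is thus at least $(3k)^{-k}$.

Let $X=HZ$ with $Z$ standard Gaussian. Round $Z$ to the nearest matrix $\tilde Z$ with entries in $s\mathbb Z$, and put $\tilde X=H\tilde Z$. The error $H(\tilde Z-Z)$ has entries at most $3s/2$ in absolute value and rank at most $3n$. ∎

**Proof of Theorem 3.6.** Let $X^{(K)}$ keep only the terms $l\le K$ in Assumption 2.3. It has rank at most $K$. The entries of $X-X^{(K)}$ are centered Gaussians with variance $\sum_{l>K}p_l=O(K^{1-\alpha})$.

(a) Taking $K=r$, Markov's inequality gives, w.h.p.,
$$T_r(X)\le r^{1-\alpha}\log d\le s^2d^{-2\eta}\log d.$$
Condition on vectors $(u_l)$ satisfying Lemma 2.4 with $m=k$. Then $\kappa\asymp s/s_*\to0$. By Theorem 3.4, w.h.p. every faithful rounding satisfies
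$$T_{2r}(\tilde X-X)\ge c\,s^2e^{-Cs(\log d)^{\alpha/2}}=s^2d^{-o(1)}.$$
By (1), $\sqrt{T_r(\tilde X)}\ge\sqrt{T_{2r}(\tilde X-X)}-\sqrt{T_r(X)}$, and the subtracted term is negligible. This proves the first and third bounds. The second follows from (1).

(b) Let $K=\lceil(s_*/s)^{1/(\alpha-1)}\log d\rceil=o(\log d)$. Then $s^2K^{\alpha-1}\ge(s/s_*)\log d$. The Gaussian tail bound gives
$$\mathbb P\Big(\max_{i,j}|X_{ij}-X^{(K)}_{ij}|\ge s/2\Big)\le2dN\,e^{-c(s/s_*)\log d}\to0 .$$
Round $X^{(K)}$ to nearest. W.h.p. the result is entrywise at distance less than $s$ from $X$, so it is a faithful rounding of $X$. Its $i$-th row depends on $i$ only through $(u_1(i),\dots,u_K(i))$. It therefore has at most $2^K=d^{o(1)}$ distinct rows. ∎

## Appendix C: Proofs for General Formats

**Lemma C.1 (Local certificate).** Let $\varphi$ be real, continuous and compactly supported, let $I$ be a bounded open interval, and let $\nu>0$. There is $C_0$ such that, for every $t\ge1$, some real function
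$$w(x)=\int_{|\xi|>t}e^{\mathrm i\xi x}g(\xi)\,d\xi\qquad\text{with}\qquad\int|g|\le e^{C_0t}$$
satisfies $|w-\varphi|\le\nu$ on $\mathbb R\setminus I$.

**Proof.** Piecewise linear interpolation approximates $\varphi$ uniformly by a finite linear combination of translates of $\varphi_0(x)=(1-|x|/h)_+$, with $h\le|I|/4$. So it suffices to treat $\varphi=\varphi_0(\cdot-x_0)$. Write $\varphi_0(x)=\int e^{\mathrm i\xi x}g_0(\xi)\,d\xi$, where the Fejér kernel $g_0$ is an even probability density.

Let $y_0,\dots,y_n$ be equally spaced nodes spanning the middle half of $I$. Let $b_j$ be the value at $x_0$ of the $j$-th Lagrange basis polynomial, and let $\Delta=\operatorname{diam}(I\cup\{x_0\})$. Then
$$\sum_j|b_j|\le\sum_j\frac{(2n\Delta/|I|)^n}{j!\,(n-j)!}\le(4e\Delta/|I|)^n .$$
Put $R(\xi)=e^{-\mathrm i\xi x_0}-\sum_jb_je^{-\mathrm i\xi y_j}$. The interpolation remainder, applied to the real and imaginary parts, gives
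$$|R(\xi)|\le\frac{2(\Delta|\xi|)^{n+1}}{(n+1)!}.$$
Taking $n=\lceil C_1t\rceil$ with $C_1$ large makes $|R|\le\nu$ on $[-t,t]$.

Let $g=g_0R$, so that $\int|g|\le1+\sum_j|b_j|\le e^{C_0t}$. The integral of $e^{\mathrm i\xi x}g(\xi)$ over all $\xi$ equals $\varphi(x)-\sum_jb_j\varphi_0(x-y_j)$, which is $\varphi(x)$ outside $I$. Removing the range $|\xi|\le t$ changes it by at most $\nu$. The result is real because $g(-\xi)=\overline{g(\xi)}$. ∎

**Common setup.** Both remaining proofs use the following two facts, with $B=1$ for Theorem 4.4.

First, apply Lemma 2.4 with $m=kB$. In Lemma C.1, take $t=\sqrt{2k\log d}/\delta$ and put $\Lambda=e^{C_0t}$. Since $\alpha<2$,
$$\Lambda=e^{O((\log d)^{\alpha/2})}=d^{o(1)}.$$
We have $|w|\le\Lambda$, and every Gaussian variable $z$ of variance at least $\delta^2$ satisfies
$$|\mathbb E\,w(z)|\le\Lambda e^{-\delta^2t^2/2}=\Lambda d^{-k}.\tag{3}$$

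Second, without conditioning on $(u_l)$, all blocks of $X$ have the same law, which does not depend on $d$. Two blocks are independent unless they share their rows or their column. By Chebyshev's inequality, the average of any fixed bounded function over the blocks converges in probability to its mean.

**Proof of Theorem 4.2.** Let $q(x)=(x-a_1)(x-a_2)$ and $Q=\max_{|x|\le M}|q(x)|$. Choose a nonzero continuous $\varphi\ge0$ supported in $(a_3,a_4)$. Set $\chi_{ij}=1$ if $(i,j)$ is the first entry of a block whose other entries lie in $O$, and $\chi_{ij}=0$ otherwise.

With positive probability, the restrictions of $u_1,\dots,u_B$ to a block are linearly independent. In that case the block has an everywhere positive density. So there is a constant $\rho_0>0$ such that $\langle\chi,\varphi(X)\rangle\ge\rho_0$ w.h.p.

Apply Lemma C.1 with $I=(a_1,a_2)$ and $\nu=q(a_3)\rho_0/(2Q)$. Consider any faithful rounding and any entry with $\chi_{ij}=1$.

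- If $X_{ij}\in I$, then $q(\tilde X_{ij})=0$.
- If $\varphi(X_{ij})>0$, then $\tilde X_{ij}\ge a_3$, so $q(\tilde X_{ij})\ge q(a_3)>0$.

Since $|w-\varphi|\le\nu$ outside $I$, it follows that
$$\langle\chi\circ w(X),q(\tilde X)\rangle\ge q(a_3)\rho_0-\nu Q=q(a_3)\rho_0/2.\tag{4}$$

Given $(u_l)$, the matrix $W=\chi\circ w(X)/\Lambda$ has i.i.d. $k$-balanced columns. Indeed, a nonzero product involves only first entries of blocks. If index $i$ occurs once, condition on all other coordinates of the at most $k$ blocks involved and apply (3).

Expand $q$, and apply Lemma 3.2(b) to $\tilde X/M$ and the all-ones matrix, as in the proof of Theorem 3.4. This bounds the left side of (4) by $C\Lambda\big(\theta+\sqrt{T_r(\tilde X)}\big)$, simultaneously for all roundings. Since $\Lambda\theta\to0$, we obtain $T_r(\tilde X)\ge c\Lambda^{-2}$. The singular value bound follows from (1). ∎

**Proof of Theorem 4.4.** Choose a constant $R$ such that w.h.p. at most a fraction $\rho/2$ of the entries of $X$ lie outside $[-R,R]$. Choose a continuous, compactly supported $\varphi\ge0$ equal to $1$ on $[-R,R]$. Apply Lemma C.1 with the interval $I$ of Definition 4.3 and $\nu=\rho/4$. If $a$ is the value in condition 2 of that definition, then
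$$\langle w(X),\mathbf 1[\tilde X=a]\rangle\ge\rho/2-\rho/4=\rho/4.\tag{5}$$

By (3), given $(u_l)$, the matrix $W=w(X)/\Lambda$ has i.i.d. $k$-balanced columns. Lemma 3.2(a) and the duality between spectral and nuclear norms show that, w.h.p., every matrix $Z$ satisfies
$$|\langle W,Z\rangle|\le\sqrt{20\operatorname{rank}(Z)\log d/d}\;\|Z\|_{\rm rms}.\tag{6}$$

Put $M=\log d$, $A=\lceil8/\eta\rceil$ and $\gamma=A^{1-m}/10$. Define $n_1=\lceil d^\gamma\rceil$ and $n_{l+1}=n_l^A$. Then
$$n_m=O(d^{1/10}),\qquad n_1\cdots n_l\le n_l^2\le n_{l+1}^{\eta/4}.$$
Suppose that a local code has $T_{n_l}(\tilde X)<n_l^{-\eta}$ for all $l\le m$. Let $G_l=P_l\tilde X$, where $P_l$ projects onto the top $n_l$ left singular vectors of $\tilde X$.

Let $S$ be the set of rows $i$ with $(P_l)_{ii}\le n_l^2/d$ for all $l\le m$. At most $md/n_1$ rows lie outside $S$. For $i\in S$,
$$|(G_l)_{ij}|\le\sqrt{(P_l)_{ii}}\cdot M\sqrt d\le Mn_l.$$

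For $0\le p<m$, we have the telescoping identity
$$\tilde X^{\circ p}=G_1\circ\cdots\circ G_p+\sum_{l=1}^pG_1\circ\cdots\circ G_{l-1}\circ(\tilde X-G_l)\circ\tilde X^{\circ(p-l)},$$
where an empty product is the all-ones matrix. We bound $|\langle W,\tilde X^{\circ p}\rangle|$ in three parts.

- The rows outside $S$ contribute at most $mM^m/n_1$.
- On $S$, the $l$-th term of the sum contributes at most $M^mn_l^{\eta/4}\|\tilde X-G_l\|_{\rm rms}\le M^mn_1^{-\eta/4}$.
- On $S$, the leading product has rank at most $n_m^2$ and entries at most $M^mn_m^2$ in absolute value. By (6), it contributes at most $M^mn_m^3\sqrt{20\log d/d}\le d^{-1/5+o(1)}$.

Hence $|\langle W,\tilde X^{\circ p}\rangle|\le d^{-c}$ for a constant $c>0$ and all $p<m$.

By Lagrange interpolation on the alphabet, $\mathbf 1[\tilde X=a]$ is an entrywise polynomial in $\tilde X$ of degree less than $m$. Its coefficients have absolute sum at most $(M+M^2)^m$. The left side of (5) is therefore at most $\Lambda(M+M^2)^md^{-c}=o(1)$, a contradiction. This proves the first assertion.

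Finally, the bound $\sigma_i(\tilde X)^2\le C\,dN\,i^{-\beta}$ for all $i$ would give $T_n(\tilde X)=O(n^{1-\beta})$. This contradicts the first assertion for any $\eta<\min(1,\beta-1)$. ∎
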